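# A Penalty Method with Optimal Sample Complexity for Almost Surely Constrained Strongly Convex Optimization under Slater's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a smooth, strongly convex expectation with bounded gradient noise, plus a convex regularizer, subject to a random convex Lipschitz constraint that must hold almost surely. We assume a Slater point with a uniform margin, but no error bound. The goal is to find, with confidence $1-\beta$, an $\varepsilon$-optimal point that violates the constraint with probability at most $\delta$.

The cost of this task is governed by a dimension-free number $\kappa$ proportional to $1/\varepsilon$. For small $\varepsilon,\delta,\beta$ and a known objective, the minimax sample size in dimension $n\ge2$ is $\Theta\big((\min\{n,\kappa\}+\log(1/\beta))/\delta\big)$. For $n\ge\kappa$, a sampled objective adds exactly the usual cost of unconstrained stochastic optimization. In this regime, a single pass of a penalized stochastic gradient method is optimal at constant confidence, and the same method with reused constraints is optimal at every confidence level. Solving the sampled problem exactly can be polynomially worse at high confidence, for every choice of safety margin.

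The single pass also handles infeasible problems in which a fraction of order $\delta/\sqrt\kappa$ of the constraints is inconsistent with the rest. No convex penalty of the constraint value improves this order.

# 1 Introduction

## 1.1. Problem statement and objective

Many optimization problems contain one constraint for each outcome of a random variable $\xi$. We consider problems of the form

$$
\min_{x\in\mathbb R^n}\ \{f(x):=\mathbb E(F_\xi(x))+r(x)\}\qquad\text{s.t.}\quad g(x,\xi)\le0\ \text{ almost surely (a.s.)},\tag{P}
$$

where the distribution of $\xi$ is accessible only through samples. Projecting onto the feasible set $\mathcal X$ is then impossible.

Miri Lavasani [1] studies the case in which $g(x,\xi)$ is the largest entry of $A(\xi)x-b(\xi)$. Building on Nedić and Tatarenko [2], that work applies proximal stochastic gradient descent (SGD) to a penalized objective. It raises three questions:

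1. How fast is such a method under Slater's condition?
2. Which parameters give the best high-probability guarantee?
3. What happens if (P) is infeasible?

The rates in [1] rest on a Hoffman-type bound [1, Lemma 3.3], according to which the expected violation locally dominates a multiple of $\operatorname{dist}(x,\mathcal X)$. Slater's condition and a positive density do not imply this bound. If $\xi$ is uniform on $[0,1]$ and the constraint is $x\le\xi$, then for $x\in[0,1]$ the distance is $x$, while the expected violation is $x^2/2$.

The obstacle is not specific to one proof. Take $f(x)=(x-1)^2/2$. The constraints $x\le1$ and $x\le\min\{1,M\xi\}$ give the solutions $1$ and $0$, but no fixed number of samples distinguishes them as $M\to\infty$. Hence no sample size guarantees both near-optimality and a small distance to $\mathcal X$ on this class.

We therefore use the notion of $\delta$-feasibility, which [1, Section 3.4] introduces for infeasible problems. Let $f^\star$ be the optimal value, and let

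$$V(x):=\mathbb P(g(x,\xi)>0).$$

We call $x$ an **$(\varepsilon,\delta)$-point** if $f(x)\le f^\star+\varepsilon$ and $V(x)\le\delta$. Our objective is to determine how many samples are needed to find one.

Suppose that $f$ is $\mu$-strongly convex, that $g(\cdot,\xi)$ is $G$-Lipschitz, and that some point with objective value at most $\inf f+\Delta$ satisfies the constraints with margin $s$. The relevant quantity is

$$
\kappa:=\frac{\Delta^2G^2}{\mu s^2\varepsilon}.\tag{1.1}
$$

Our method is the proximal scheme of [1] with the shifted hinge penalty $(g+t)_+$. Like the penalties in [1, 2], it is positive on the boundary of each constraint. Its weight $\gamma$, however, will be of order $1/\delta$.

> **Algorithm 1** Shifted Penalty SGD
>
> **Require:** initial point $x^0$, integers $k_0<K$, weight $\gamma$, shift $t$
>
> 1. $x_{k_0}\leftarrow x^0$
> 2. **for** $k=k_0$ to $K$ **do**
> 3. &emsp; Sample $\xi_k$ and set $\eta_k\leftarrow4/(\mu k)$
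> 4. &emsp; If $g(x_k,\xi_k)>-t$, set $v_k\leftarrow\tilde\nabla g(x_k,\xi_k)$ (a *penalty step*). Otherwise set $v_k\leftarrow0$
> 5. &emsp; $x_{k+1}\leftarrow\operatorname{prox}_{\eta_kr}\big(x_k-\eta_k(\nabla F_{\xi_k}(x_k)+\gamma v_k)\big)$
> 6. **end for**
> 7. **return** $\bar x:=\sum_{k=k_0}^{K-1}(k-1)x_{k+1}\big/\sum_{k=k_0}^{K-1}(k-1)$

## 1.2. Contributions

All results use Assumptions 1 and 2 of Chapter 3. There, $L$ is the smoothness constant and $\sigma$ bounds the gradient noise. We write $\ell:=\log(5/\beta)$. The lower bounds require $\varepsilon\le\Delta/200$, $\delta\le1/16$ and $\beta\le1/8$.

1. **Minimax sample size** (Theorem 3.7). If $n\ge\kappa$ and $L/\mu\le\sqrt\kappa/\delta$, then
$$
\Theta\Big(\frac{\kappa+\ell}{\delta}+\frac{\sigma^2\ell}{\mu\varepsilon}\Big)
$$
samples are necessary and sufficient. Algorithm 1 attains this bound when it reuses one batch of constraints. For $\sigma=0$, the answer is $\Theta((\min\{n,\kappa\}+\ell)/\delta)$ for all $n\ge2$ and all $L$.

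2. **A single pass** (Theorem 3.4). Without storing any constraint, Algorithm 1 achieves the displayed bound with $\kappa\ell$ in place of $\kappa+\ell$.

3. **Exact minimization is suboptimal** (Theorem 3.8). Let $\log\kappa\lesssim\ell\lesssim\kappa^2$. In high dimension, solving the sampled problem can fail with order $\kappa\sqrt{\ell/\log\kappa}/\delta$ samples, simultaneously for all safety margins.

4. **Infeasible problems** (Section 3.4). The conjecture on maximal feasibility in [1] is false. What does hold is that a single pass tolerates an exceptional set of constraints of probability of order $\delta/\sqrt\kappa$. This order is optimal for convex penalties. For a known objective, an exponential-time variant tolerates probability $\delta/64$ with $O((\kappa+\ell)/\delta)$ samples.

## 1.3. Related literature

**Stochastic first-order methods.** The penalty methods of [2, 3] treat finitely many linear constraints. The standard analyses of random projection methods [4, 5] assume an error bound. Fercoq et al. [6] instead assume a square-integrable Lagrange multiplier and control the mean squared violation. No such multiplier exists for the problem $\min(x-1)^2/2$ subject to $x\le\xi$ above.

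**Violation probability.** The scenario approach solves the sampled problem exactly and needs $O((n+\ell)/\delta)$ samples [7, 8]. Perceptron-type methods for probabilistic feasibility appear in [9]. Lauer [10] gives dimension-free sample sizes that are quadratic in the inverse safety margin. In general $\varepsilon$-optimality permits only a margin of order $\varepsilon$, so these scale as $\varepsilon^{-2}$. Hanneke and Kontorovich [11] prove that the exact hard-margin support vector machine has optimal classification error, with additive dependence on $\ell$. Theorem 3.8 shows that exact minimization behaves differently in our setting.

**Small sets of constraints.** That $O(1/\varepsilon)$ well-chosen constraints suffice is known for enclosing balls [12] and for cutting planes with a strongly convex objective [13]. Together with stable compression [14], this is a natural route to the upper bound for a *known* objective, and we regard it as the closest earlier work. To our knowledge, the matching lower bound, the guarantees for a sampled objective and a single pass, and the sharp tolerance to infeasibility are new.

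**Techniques.** Bounding a violation probability by a hinge function is classical [15]. Lemma 3.2 is a standard inequality, used in similar form in [1, 16]. Our lower bounds use the rare-atom construction of [17] and an exponentially large packing, as in [18]. Proposition 3.10 and Theorem 3.11 have precursors for learning halfspaces with a margin [19, 20].

## 1.4. Example application

The hard-margin support vector machine has $f(x)=\|x\|^2/2$ and $g(x,\xi)=1-\langle\xi,x\rangle$, where $\xi$ is a signed feature vector with $\|\xi\|\le1$. Let $x^\star$ be its solution, and suppose that the optimal margin $\gamma_\star=1/\|x^\star\|\le1/2$ is known. The point $2x^\star$ gives $s=1$ and $\Delta=2/\gamma_\star^2$.

Take $\varepsilon=\alpha/\gamma_\star^2$ with $\alpha\in(0,1)$. By Theorem 3.4, one pass over $O(\ell/(\gamma_\star^2\alpha\delta))$ samples finds a classifier with margin at least $(1-\alpha)\gamma_\star$ on all but a $\delta$-fraction of the population.

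## 1.5. Notation

Norms are Euclidean, $[N]:=\{1,\dots,N\}$, and $C,c>0$ denote universal constants, which we do not optimize. We write $\tilde\nabla g$ for a fixed measurable selection of subgradients in $x$, and

$$\operatorname{prox}_{\eta r}(x):=\arg\min_u\{r(u)+\|u-x\|^2/(2\eta)\}.$$

Conditional expectation given the samples before iteration $k$ is denoted by $\mathbb E_k$.

# 2 Theory Background

## 2.1. Martingale inequalities

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

**Lemma 2.1.** Each of the following bounds holds with probability at least $1-e^{-\ell}$, simultaneously for all $j$.

(a) Let $(e_k)$ be martingale differences with $\|e_k\|\le\sigma$, let $(y_k)$ be predictable, and let $w_k\in[0,W]$ be deterministic. Then
$$\sum_{k\le j}w_k\Big(\langle e_k,y_k\rangle-\frac\mu4\|y_k\|^2\Big)\le\frac{2W\sigma^2\ell}{\mu}.$$

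(b) Let $(X_k)$ be adapted with $|X_k|\le B\chi_k$, where $\chi_k\in\{0,1\}$, and let $\theta\in(0,1/2]$. Then
$$\sum_{k\le j}(\mathbb E_kX_k-X_k)\le B\Big(\theta\sum_{k\le j}\chi_k+\frac\ell\theta\Big).$$

*Proof.* (a) We may assume $\sigma>0$. For $\lambda=\mu/(2W\sigma^2)$, Hoeffding's lemma gives
$$\mathbb E_k\exp(\lambda w_k\langle e_k,y_k\rangle)\le\exp(\lambda w_k\mu\|y_k\|^2/4).$$

(b) Put $Y_k=\theta X_k/B$. Since $e^{-y-y^2}\le1-y$ for $|y|\le1/2$, we have $\mathbb E_k\exp(\mathbb E_kY_k-Y_k-Y_k^2)\le1$. Moreover, $Y_k^2\le\theta^2\chi_k$.

In both cases Ville's inequality gives the claim. □

## 2.2. Stable compression

The next lemma is the block argument of Bousquet et al. [14], with $q$ violations allowed.

**Lemma 2.2** (Stable compression)**.** Let $\omega_1,\dots,\omega_N$ be independent copies of $\xi$. For each $I\subset[N]$, let $x_I$ be a measurable function of $(\omega_i)_{i\in I}$. Let $U\subset[N]$ be a random set such that $x_I=x_{[N]}$ whenever $U\subset I$. For integers $1\le m\le N/2$ and $q\ge0$,

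$$
\mathbb P\Big(|U|\le m,\ \ \#\{i:g(x_{[N]},\omega_i)>0\}\le q,\ \ V(x_{[N]})>\delta\Big)\le4^m2^qe^{-\delta N/8}.
$$

*Proof.* Partition $[N]$ into $2m$ blocks, each of size at least $N/(4m)$. If $|U|\le m$, then $x_{[N]}=x_I$ for one of at most $4^m$ unions $I$ of $m$ blocks.

Fix such an $I$ and condition on its samples. Let $Z$ count the constraints outside $I$ that $x_I$ violates. There are at least $N/4$ indices outside $I$, so $V(x_I)>\delta$ implies
$$\mathbb P(Z\le q)\le2^q\,\mathbb E(2^{-Z})\le2^q(1-\delta/2)^{N/4}.$$
A union bound finishes the proof. □

# 3 Shifted Penalty SGD Method

To treat feasible and infeasible problems together, we allow a set $\mathcal B$ of exceptional outcomes.

**Assumption 1.**

1. The function $F:=\mathbb E(F_\xi)$ is $\mu$-strongly convex and $L$-smooth.
2. For all $x$ and $\xi$, we have $\mathbb E\nabla F_\xi(x)=\nabla F(x)$ and $\|\nabla F_\xi(x)-\nabla F(x)\|\le\sigma$.
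3. The function $r$ is proper, closed and convex.
4. The function $g$ is measurable, and each $g(\cdot,\xi)$ is convex and $G$-Lipschitz.

**Assumption 2.** There are a point $x_s$, a measurable set $\mathcal B$ and numbers $s,\Delta>0$ such that $g(x_s,\xi)\le-s$ a.s. on $\{\xi\notin\mathcal B\}$, and

$$
f(x_s)-\inf f\le\Delta,\qquad\mu\|x^0-x_s\|^2\le2\Delta,\qquad8\mu s^2\le G^2\Delta .
$$

The three displayed inequalities can always be arranged by enlarging $\Delta$. We define
$$f^\star:=\min\{f(u):g(u,\xi)\le0\text{ a.s. on }\{\xi\notin\mathcal B\}\}.$$
For $\mathcal B=\emptyset$, Assumption 2 is Slater's condition with a uniform margin, and $f^\star$ is the optimal value of (P). The function $V$ always counts all constraints. The algorithm uses the constants above, but it knows neither $x_s$ nor $\mathcal B$.

Throughout, $\varepsilon\in(0,\Delta]$, $\delta\in(0,1]$ and $\beta\in(0,1)$. With $D:=\sqrt{2\Delta/\mu}$, Assumption 2 gives

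$$
\kappa\ge8\Delta/\varepsilon,\qquad4\le GD/s\le\sqrt{2\kappa}.\tag{3.1}
$$

We fix $\rho:=10^{-4}$ and choose the parameters

$$
t:=\frac{s\varepsilon}{2\Delta},\qquad\gamma:=\frac{4\Delta}{s\delta},\qquad k_0:=\Big\lceil\rho K\sqrt{\varepsilon/\Delta}\,\Big\rceil.\tag{3.2}
$$

The analysis uses the penalized objective

$$
\Phi:=f+\gamma\pi,\qquad\pi(x):=\mathbb E\big((g(x,\xi)+t)_+\mathbf 1_{\xi\notin\mathcal B}\big),
$$

with minimizer $x_\gamma$ and minimal value $\Phi^\star$. Since $\pi(x_s)=0$ and $\Phi$ is $\mu$-strongly convex,

$$
\inf f\le\Phi^\star\le\inf f+\Delta,\qquad\|x_s-x_\gamma\|\le D,\qquad\|x^0-x_\gamma\|\le2D.\tag{3.3}
$$

The following lemma takes the place of the Hoffman bound.

**Lemma 3.1** (Feasibility via the penalized objective)**.** Let Assumptions 1 and 2 hold. If $\Phi(x)\le\Phi^\star+\varepsilon/2$, then
$$f(x)\le f^\star+\varepsilon\qquad\text{and}\qquad V(x)\le\delta/2+\mathbb P(\xi\in\mathcal B).$$

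*Proof.* For $u\in\operatorname{dom}f$, put $u':=(1-t/s)u+(t/s)x_s$. By convexity, $f(u')\le f(u)+\varepsilon/2$, and $(g(u',\xi)+t)_+\le g(u,\xi)_+$ a.s. outside $\mathcal B$. Hence

$$
\Phi^\star\le f(u)+\varepsilon/2+\gamma\,\mathbb E\big(g(u,\xi)_+\mathbf 1_{\xi\notin\mathcal B}\big).
$$

Taking a point $u$ that attains $f^\star$ gives $f(x)\le\Phi(x)\le f^\star+\varepsilon$.

Now take $u=x$ and use $a_+\le(a+t)_+-t\mathbf 1_{a>0}$. This gives
$$\gamma t\,\mathbb P(g(x,\xi)>0,\ \xi\notin\mathcal B)\le\varepsilon.$$
Since $\gamma t=2\varepsilon/\delta$, the claim follows. □

## 3.1. Convergence in a single pass

It remains to minimize $\Phi$ to accuracy $\varepsilon/2$. The usual SGD bound would require order $\gamma^2G^2/(\mu\varepsilon)\asymp\kappa/\delta^2$ iterations. We save a factor $1/\delta$ by showing that only an $O(\delta)$-fraction of the iterations are penalty steps.

Let $\chi_k$ be the indicator of a penalty step, and let $e_k:=\nabla F(x_k)-\nabla F_{\xi_k}(x_k)$.

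**Lemma 3.2** (One-step inequality)**.** Let Assumption 1 hold, let $u\in\operatorname{dom}f$, and put $d_k:=\|x_k-u\|^2$. For $k\ge8L/\mu$,

$$
\begin{aligned}
f(x_{k+1})-f(u)+\gamma\langle v_k,x_k-u\rangle\le{}&\frac\mu8\big((k-2)d_k-kd_{k+1}\big)\\
&+\Big(\langle e_k,x_k-u\rangle-\frac\mu4d_k\Big)+\frac{8(\sigma^2+\gamma^2G^2\chi_k)}{\mu k}.
\end{aligned}
$$

*Proof.* Write $p:=x_{k+1}-x_k$. The optimality condition of the proximal step gives

$$
r(x_{k+1})-r(u)+\langle\nabla F(x_k)-e_k+\gamma v_k,\,x_{k+1}-u\rangle\le\frac{d_k-d_{k+1}-\|p\|^2}{2\eta_k}.
$$

Smoothness and strong convexity give

$$
F(x_{k+1})-F(u)\le\langle\nabla F(x_k),x_{k+1}-u\rangle+\frac L2\|p\|^2-\frac\mu2d_k .
$$

Add the two inequalities and use
$$\langle e_k-\gamma v_k,p\rangle\le2\eta_k(\sigma^2+\gamma^2G^2\chi_k)+\frac{\|p\|^2}{4\eta_k}.$$
The total coefficient of $\|p\|^2$ is nonpositive because $\eta_k\le1/(2L)$. Substituting $\eta_k=4/(\mu k)$ gives the claim. □

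We apply this inequality twice. Comparison with $x_s$ bounds the number of penalty steps, and comparison with $x_\gamma$ then bounds the optimization error.

**Lemma 3.3** (Penalty steps are rare)**.** Let Assumptions 1 and 2 hold with $\mathbb P(\xi\in\mathcal B)\le\rho\delta/\sqrt\kappa$. Use the parameters (3.2) with

$$
K\ge\rho^{-2}\max\Big\{\frac{\kappa\ell}\delta,\ \frac{\sigma^2\ell}{\mu\varepsilon},\ \frac L\mu\sqrt{\frac\Delta\varepsilon}\Big\}.\tag{3.4}
$$

With probability at least $1-4e^{-\ell}$, Algorithm 1 takes at most $55\delta K$ penalty steps and $\Phi(\bar x)\le\Phi^\star+\varepsilon/2$.

If $g$ does not depend on $\xi$ and $\mathcal B=\emptyset$, the same holds with $\kappa/\delta$ in place of $\kappa\ell/\delta$.

*Proof.* Either version of (3.4) implies

$$
\begin{gathered}
\frac{\sigma^2\ell}\mu\le\rho^2K\varepsilon,\qquad\frac{\gamma^2G^2}\mu=\frac{16\kappa\varepsilon}{\delta^2}\le\frac{16\rho^2K\varepsilon}\delta,\qquad\Delta\le\rho^2K\varepsilon,\\
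k_0\ge\max\{8L/\mu,\ \rho K\varepsilon/\Delta\},\qquad k_0^2\Delta\le4\rho^2K^2\varepsilon .
\end{gathered}\tag{3.5}
$$

Put $R:=K\sqrt{\varepsilon/\mu}$. Let $\tau$ be the first index with $k\|x_k-x_\gamma\|>R$, or $\infty$ if there is none. By (3.3) and (3.5), $\tau>k_0$. Define

$$
X_k:=(k-1)\gamma\langle v_k,x_k-x_\gamma\rangle\mathbf 1_{\xi_k\notin\mathcal B}\mathbf 1_{k<\tau}.
$$

Then $|X_k|\le B\chi_k$ with $B:=\gamma GR=4K\varepsilon\sqrt\kappa/\delta$.

We work on the intersection of four events, each of probability at least $1-e^{-\ell}$:

- Lemma 2.1(a) holds for $y_k=x_k-x_s$ and $w_k=1$.
- Lemma 2.1(a) holds for $y_k=x_k-x_\gamma$ and $w_k=k-1$.
- Lemma 2.1(b) holds for $X_k$ and $\theta=\rho/\sqrt\kappa$.
- The number $Z$ of samples in $\mathcal B$ satisfies $Z\le2K\,\mathbb P(\xi\in\mathcal B)+\ell\le3\rho\delta K/\sqrt\kappa$.

The last probability bound is Markov's inequality for $e^Z$. Fix $j$ with $k_0\le j\le K$ and $j<\tau$, and let $M_j:=\sum_{k=k_0}^j\chi_k$.

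*Step 1: comparison with $x_s$.* If $\xi_k\notin\mathcal B$, convexity gives
$$\langle v_k,x_k-x_s\rangle\ge\chi_k(s-t)\ge\chi_ks/2.$$
For $k<\tau$ we also have $\|x_k-x_s\|\le R/k_0+D\le2D/\rho$. Thus, for every $k\le j$,

$$
\langle v_k,x_k-x_s\rangle\ge\frac s2\chi_k-\frac{3GD}\rho\mathbf 1_{\xi_k\in\mathcal B}.
$$

Moreover, $\gamma s/2=2\Delta/\delta$, while $8\gamma^2G^2/(\mu k)\le\Delta/\delta$ by (3.5). Sum Lemma 3.2 with $u=x_s$ and use $f(x_{k+1})-f(x_s)\ge-\Delta$. This yields

$$
\frac\Delta\delta M_j\le K\Delta+\frac{k_0\Delta}4+\frac{2\sigma^2\ell}\mu+\frac{8K\sigma^2}{\mu k_0}+\frac{3\gamma GD}\rho Z .
$$

Each of the first four terms is at most $K\Delta$. By (3.1), the last is at most $36\sqrt2\,K\Delta$. Hence $M_j\le55\delta K$.

*Step 2: comparison with $x_\gamma$.* For $k<\tau$, the subgradient inequality gives
$$\mathbb E_kX_k\ge(k-1)\gamma(\pi(x_k)-\pi(x_\gamma)).$$
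Multiply Lemma 3.2, with $u=x_\gamma$, by $k-1$ and sum. The distance terms telescope. For each sample in $\mathcal B$, the inner product omitted from $X_k$ contributes at most $B$. We obtain

$$
\begin{aligned}
&\sum_{k=k_0}^j(k-1)\big(f(x_{k+1})+\gamma\pi(x_k)-\Phi^\star\big)+\frac\mu8j(j-1)\|x_{j+1}-x_\gamma\|^2\\
&\qquad\le k_0^2\Delta+\frac{10K\sigma^2\ell}\mu+\frac{8\gamma^2G^2}\mu M_j+B\theta M_j+\frac{B\ell}\theta+BZ\\
&\qquad\le\big(4\rho^2+10\rho^2+7040\rho^2+220\rho+4\rho+12\rho\big)K^2\varepsilon .
\end{aligned}
$$

Since $\pi\ge0$, we may shift the index in the penalty terms. The remaining objective term satisfies
$$(j-1)(f(x_{j+1})-\Phi^\star)\ge-K\Delta\ge-\rho^2K^2\varepsilon.$$
Consequently,

$$
\sum_{k=k_0}^{j-1}(k-1)\big(\Phi(x_{k+1})-\Phi^\star\big)+\frac\mu8j(j-1)\|x_{j+1}-x_\gamma\|^2\le\frac{K^2\varepsilon}{32}.\tag{3.6}
$$

*Step 3: induction.* The sum in (3.6) is nonnegative, and $j(j-1)\ge(j+1)^2/2$ because $j\ge8$. Hence $(j+1)\|x_{j+1}-x_\gamma\|\le R$, which means $j+1<\tau$. By induction, Steps 1 and 2 apply to $j=K$.

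Since $k_0\le K/4$, the weights in (3.6) then sum to at least $K^2/4$. Jensen's inequality gives $\Phi(\bar x)-\Phi^\star\le\varepsilon/8$.

Finally, the factor $\ell$ in $\kappa\ell/\delta$ was used only to bound $Z$ and $B\ell/\theta$. If $g$ is deterministic and $\mathcal B=\emptyset$, then $Z=0$ and $X_k=\mathbb E_kX_k$, so neither term occurs. □

**Theorem 3.4** (Single pass)**.** Let Assumptions 1 and 2 hold with $\mathbb P(\xi\in\mathcal B)\le\rho\delta/\sqrt\kappa$. With parameters satisfying (3.2) and (3.4), Algorithm 1 returns an $(\varepsilon,\delta)$-point with probability at least $1-\beta$. It uses at most $K$ samples and stores a constant number of vectors.

*Proof.* Combine Lemmas 3.1 and 3.3. □

## 3.2. Optimal high-probability guarantees

To replace $\kappa\ell$ by $\kappa+\ell$, we reuse the constraints. Draw a batch $\omega_1,\dots,\omega_N$, independently of the samples used for $F$. The **batch variant** is Algorithm 1 applied to the single constraint

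$$g_{[N]}(x):=\max_{i\in[N]}g(x,\omega_i)\le0 .$$

A penalty step uses $\tilde\nabla g(x_k,\omega_i)$, where $i$ is the smallest maximizing index. We set

$$
K:=\Big\lceil\rho^{-2}\max\Big\{\kappa,\ \frac{\sigma^2\ell}{\mu\varepsilon},\ \frac L\mu\sqrt{\frac\Delta\varepsilon}\Big\}\Big\rceil,\qquad m:=\lceil55\kappa/\rho^2\rceil,
$$

and use (3.2) with $\delta':=\kappa/(\rho^2K)\le1$ in place of $\delta$. This choice keeps the number of penalty steps of order $\kappa$, however many iterations the noisy objective requires.

**Theorem 3.5** (Reused constraints)**.** Let Assumptions 1 and 2 hold with $\mathcal B=\emptyset$, and let $N\ge8(m\log4+\ell)/\delta$. The batch variant returns an $(\varepsilon,\delta)$-point with probability at least $1-\beta$.

*Proof.* First condition on the batch. Almost surely, the problem with constraint $g_{[N]}$ satisfies both assumptions and has optimal value at most $f^\star$. Apply Lemma 3.1 and the deterministic case of Lemma 3.3. With probability at least $1-4e^{-\ell}$, there are at most $55\delta'K\le m$ penalty steps and $f(\bar x)\le f^\star+\varepsilon$.

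On this event, the violation probability of the deterministic constraint $g_{[N]}$ at $\bar x$ is at most $\delta'/2<1$. It is therefore zero, so $\bar x$ satisfies the whole batch.

Now condition instead on the samples used for $F$. Let $x_I$ be the output for the sub-batch $I$, with unchanged parameters. Let $U$ be the set of indices used in penalty steps of the full run.

If $U\subset I$, the two runs agree by induction on $k$. Indeed, if the full run takes no penalty step, neither does the run on $I$. If it takes one, its smallest maximizing index lies in $I$ and is also the smallest maximizing index there.

Lemma 2.2 with $q=0$ bounds the remaining failure probability by $4^me^{-\delta N/8}\le e^{-\ell}$. □

## 3.3. Lower bounds

In this section, $n\ge2$, $\varepsilon\le\Delta/200$, $\delta\le1/16$ and $\beta\le1/8$. In particular, $\kappa\ge1600$.

Fix constants $\mu\le L$, $\sigma$, $G$, $s$ and $\Delta$ with $8\mu s^2\le G^2\Delta$. Let $\mathcal P$ be the class of problems on $\mathbb R^n$ that satisfy Assumptions 1 and 2 with these constants and with $\mathcal B=\emptyset$.

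An *estimator* knows the constants, $r$, $x^0$ and $x_s$. It observes the entire functions $F_\xi$ and $g(\cdot,\xi)$ for $N$ independent samples, and it may use randomization and unlimited computation. Let $N^\star$ be the least $N$ for which some estimator returns an $(\varepsilon,\delta)$-point with probability at least $1-\beta$ on every problem in $\mathcal P$.

Our hard constraints share one form. Write $x=(y,z)\in\mathbb R\times\mathbb R^{n-1}$ and take $F(x)=\frac\mu2\|x\|^2$. An outcome is either *uninformative*, with $g\equiv-s$, or an index $i$, with

$$
g(x,i)=s-\frac{3s}Dy+H_i(z),\tag{3.7}
$$

where $H_i$ is convex and $G/2$-Lipschitz. By (3.1), $g$ is $G$-Lipschitz.

**Lemma 3.6** (Lower bound for all estimators)**.** It holds that

$$
N^\star\ge c\Big(\frac{\min\{n,\kappa\}+\ell}\delta+\frac{\sigma^2\ell}{\mu\varepsilon}\Big).
$$

This remains true if $r=0$ and each constraint is a single affine inequality.

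*Proof.* Let $d$ be an integer with $1\le d\le\min\{n-1,\kappa/1458\}$. Draw independent uniform signs $\zeta_1,\dots,\zeta_d$. In (3.7), give each $i\in[d]$ probability $8\delta/d$, and let $H_i(z)=-G\zeta_iz_i/2$. Assumption 2 holds with $x^0=x_s=(D,0)$.

Put $a:=27s\varepsilon/\Delta$. The point with $y=\frac D3(1-a/s)$, with $z_i=2a\zeta_i/G$ for $i\le d$, and with all other coordinates zero is feasible. Therefore

$$
f^\star\le\frac\Delta9\Big(1-\frac{27\varepsilon}\Delta\Big)^2+\frac{1458\,d\,\varepsilon}\kappa\le\frac\Delta9-2\varepsilon.\tag{3.8}
$$

Every point with $f(x)\le f^\star+\varepsilon$ thus has $y<D/3$. It then violates each constraint $i$ with $\zeta_iz_i\le0$.

Given the data and the estimator's output, the signs of the unobserved indices are still independent and uniform. With conditional probability at least $1/2$, at least half of them satisfy $\zeta_iz_i\le0$. If at least $d/2$ indices are unobserved, these constraints have total probability at least $2\delta$, and the estimator fails. We use this in two ways.

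- Take the largest admissible $d$. If $N\le d/(64\delta)$, the expected number of observed indices is at most $d/8$. By Markov's inequality, at least $d/2$ indices are unobserved with probability at least $3/4$. The failure probability, averaged over the signs, is then at least $3/8$. Hence $N^\star\ge c\min\{n,\kappa\}/\delta$.
- Take $d=1$. The average failure probability is at least $\frac12(1-8\delta)^N\ge\frac12e^{-16\delta N}$. Hence $N^\star\ge c\ell/\delta$.

For the last term we may assume $\sigma^2\ge64\mu\varepsilon$, since otherwise it is at most $C\ell/\delta$. Take $g\equiv-s$, $x^0=x_s=0$ and $F_\xi(x)=\frac\mu2\|x\|^2-\xi y$. Here $\xi\in\{\pm\sigma/2\}$ has mean $2\sqrt{\mu\varepsilon}$ or $-2\sqrt{\mu\varepsilon}$.

At an $\varepsilon$-optimal point, $y$ has the sign of this mean. The two distributions have Kullback–Leibler divergence at most $86\mu\varepsilon/\sigma^2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12\exp(-86N\mu\varepsilon/\sigma^2)$. Hence $N^\star\ge c\sigma^2\ell/(\mu\varepsilon)$. □

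**Theorem 3.7** (Minimax sample size)**.** Let $n\ge2$, $\varepsilon\le\Delta/200$, $\delta\le1/16$ and $\beta\le1/8$. Up to universal constant factors, the following hold for the class $\mathcal P$.

(a) If $n\ge\kappa$ and $L/\mu\le\sqrt\kappa/\delta$, then
$$N^\star\asymp\frac{\kappa+\log(1/\beta)}\delta+\frac{\sigma^2\log(1/\beta)}{\mu\varepsilon}.$$

(b) If $\sigma=0$, then
$$N^\star\asymp\frac{\min\{n,\kappa\}+\log(1/\beta)}\delta .$$

*Proof.* Lemma 3.6 gives both lower bounds. For (a), Theorem 3.5 uses at most $N+K$ samples, and $(L/\mu)\sqrt{\Delta/\varepsilon}\le\kappa/\delta$ by (3.1).

For (b), one sample reveals $\nabla F$, so Theorem 3.5 gives $N^\star\le C(\kappa+\ell)/\delta$. The bound $C(n+\ell)/\delta$ is the classical one [8], and it also follows from Lemma 2.2. Let $x_I$ minimize $f$ under the sampled constraints in $I$. Apply Helly's theorem to the $N$ constraint sets together with $\{f<f(x_{[N]})\}$. It yields a set $U$ of at most $n$ indices such that $x_I=x_{[N]}$ for all $I\supset U$. □

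One might expect that solving the sampled problem exactly, with a suitable safety margin, does at least as well as the batch variant. For $t'\in[0,s]$, define

$$\hat x_N(t'):=\arg\min\{f(x):g(x,\omega_i)\le-t'\text{ for all }i\in[N]\}.$$

**Theorem 3.8** (Exact minimization is suboptimal)**.** Let $\varepsilon\le\Delta/200$, $\delta\le1/16$ and $112\log\kappa\le\log(1/\beta)\le(\kappa/1296)^2$. There are a dimension $n$, a problem in $\mathcal P$ with a deterministic objective, and a sample size

$$N\ge\frac{c\,\kappa}\delta\sqrt{\frac{\log(1/\beta)}{\log\kappa}}$$

such that, with probability greater than $\beta$, none of the points $\hat x_N(t')$, $t'\in[0,s]$, is an $(\varepsilon,\delta)$-point. Each constraint of this problem is a finite system of affine inequalities.

*Proof.* *Construction.* Set

$$
w:=\Big\lfloor\frac{\log(1/\beta)}{7\log\kappa}\Big\rfloor,\quad d:=\Big\lfloor\frac{\kappa\sqrt w}{648}\Big\rfloor,\quad T:=\frac{18s\varepsilon}\Delta,\quad h:=\frac{\Delta G^2}{36\mu sd}.
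$$

Then $16\le w\le d\le\kappa^2-1$ and $T\le s$. Moreover, $T/h=648d/\kappa$ lies in $[2,\sqrt w]$.

Let $\mathcal C$ be a maximal family of $d$-subsets of $[2d]$ that contains some complementary pair and satisfies $|Q'\setminus Q|\ge w$ for distinct members. Each member excludes at most $\sum_{j<w}\binom dj^2\le(d+1)^{2w}$ sets. Hence $\mathcal C$ contains at least a fraction $(d+1)^{-2w}$ of all $d$-subsets.

Write $z=(z',z'')\in\mathbb R^{2d}\times\mathbb R^{\mathcal C}$, and define

$$
z^Q:=\frac2G\big(h\mathbf 1_Q,\ T\mathbf 1_{\{Q\}}\big),\qquad H_i(z):=\frac G2\max\Big\{z'_i,\ \max_{Q\ni i}z''_Q\Big\}\quad(i\in[2d]).
$$

Let $S$ be the convex hull of the points $z^Q$, let $r$ be the indicator function of $\mathbb R\times S$, and use the constraints (3.7). On $S$ we have $0\le H_i\le T$. Thus Assumption 2 holds with $x^0=x_s=(D,z_{\min})$, where $z_{\min}$ is the point of least norm in $S$.

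*The sampled solution.* Suppose that the set of unobserved indices is exactly some $Q\in\mathcal C$. After eliminating $y$, the sampled problem is to minimize over $S$ the function

$$
J(z):=\frac\mu2\|z\|^2+\psi\Big(t'+\max_{i\notin Q}H_i(z)\Big),\qquad\psi(v):=\frac\Delta9\Big(1+\frac vs\Big)^2 .
$$

We have $\psi'\ge2\Delta/(9s)$ on $[0,\infty)$, and $H_i(z^Q)=0$ for $i\notin Q$. Bounding the maximum below by an average gives

$$
J(z)-J(z^Q)\ge\mu\langle z^Q,z-z^Q\rangle+\frac{2\Delta}{9s}\cdot\frac G{2d}\sum_{i\notin Q}z'_i .
$$

The right-hand side is affine and vanishes at $z^Q$. At any other vertex $z^{Q'}$ it equals
$$\frac{4\mu}{G^2}\big(h^2|Q'\setminus Q|-T^2\big)\ge0.$$
Hence $z^Q$ is the minimizer for every $t'$.

If $t'<T$, then $g(\hat x_N(t'),i)=T-t'>0$ for all $i\in Q$.

If $t'\ge T$, consider the midpoint of two distinct vertices. Its norm is at most $\|z^Q\|$, and every $H_i$ is at most $T/2$ there. Therefore
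$$f(\hat x_N(t'))-f^\star\ge\psi(T)-\psi(T/2)\ge2\varepsilon.$$

*The distribution.* Let $N:=\lceil d/(4\delta)\rceil$, so that $4d\le N<d/(2\delta)$. The number of uniform draws from $[2d]$ needed to see $d$ distinct values has mean at most $2d$. It therefore takes some value $j\in[d,4d]$ with probability at least $1/(8d)$.

Give each index probability $j/(2dN)$. Every $Q\in\mathcal C$ then has probability $j/(2N)>\delta$, so all margins $t'$ fail in the situation above.

The number of informative samples is binomial with mean and mode $j$. It is at most $2j$ with probability at least $1/2$, so it equals $j$ with probability at least $1/(4j+2)\ge1/(18d)$. By symmetry, the unobserved set belongs to $\mathcal C$ with probability at least

$$
\frac{(d+1)^{-2w}}{144d^2}\ge(d+1)^{-3w}\ge\kappa^{-6w}>\beta.\qquad\square
$$

For large $\kappa$ and $\log(1/\beta)=\kappa$, exact minimization can thus fail with order $\kappa^{3/2}/(\delta\sqrt{\log\kappa})$ samples. The batch variant succeeds with $O(\kappa/\delta)$.

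## 3.4. Infeasible problems

A minimizer of $V$ is called *maximally feasible* in [1]. It is conjectured there that at least one of two statements always holds, in probability: the iterates eventually become $\delta$-feasible for every $\delta>0$, or they converge to a maximally feasible point. Both statements can fail.

**Example 3.9.** Let $f(x)=x^2/2$, let $\xi$ be uniform on $[-1,1]$, and let $g(x,\xi)=|\xi|-\xi x$. Then $V(x)=1$ for $|x|<1$, and $V(x)=1/2$ otherwise.

Consider the method of [1] with penalties $\varphi_k(g)$, where each $\varphi_k$ is convex, differentiable and $1$-Lipschitz, such as a Huber function. Let $\eta_k\le1$, $\sum\eta_k=\infty$ and $\sum\eta_k^2\gamma_k^2<\infty$. The expected penalty is convex and even, so the product of its derivative at $x$ with $x$ is nonnegative. Therefore

$$\mathbb E(x_{k+1}^2)\le(1-\eta_k)\,\mathbb E(x_k^2)+\eta_k^2\gamma_k^2 .$$

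It follows that $x_k\to0$ in mean square. The limit violates almost every constraint, and no point is $\delta$-feasible for $\delta<1/2$.

Theorem 3.4 supplies an approximate substitute. Let $\delta_0:=\rho\delta/(2\sqrt\kappa)$. Suppose that $x_s$ satisfies the three inequalities of Assumption 2 and that $\mathbb P(g(x_s,\xi)>-s)\le\delta_0$. For any point $u$ with $V(u)\le\delta_0$, we may take
$$\mathcal B=\{\xi:g(x_s,\xi)>-s\}\cup\{\xi:g(u,\xi)>0\}.$$
A single pass then gives $f(\bar x)\le f(u)+\varepsilon$ and $V(\bar x)\le\delta$ with probability at least $1-\beta$.

The method therefore competes with the chance-constrained optimum, at the price of a factor $O(\sqrt\kappa)$ in violation probability. No convex penalty avoids this factor.

**Proposition 3.10** (Limit of convex penalties)**.** Let $\varepsilon\le\Delta/200$ and $\delta\le1/16$. There is a problem on $\mathbb R^2$ that satisfies Assumptions 1 and 2 with $\mathbb P(\xi\in\mathcal B)\le77\delta/\sqrt\kappa$ and has the following property. For every convex $\varphi\colon\mathbb R\to\mathbb R$, the minimizer of $f(x)+\mathbb E\varphi(g(x,\xi))$ is not an $(\varepsilon,\delta)$-point.

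*Proof.* Let $\alpha:=\sqrt{1458/\kappa}<1$. Use (3.7) with $r=0$ and $x^0=x_s=(D,0)$. Take $H_1(z)=-\alpha Gz/2$ with probability $2\delta$, and $H_2(z)=Gz/2$ with probability $2\alpha\delta$. Let $\mathcal B=\{2\}$.

With $a$ as in Lemma 3.6, the point $\big(\frac D3(1-a/s),\,2a/(\alpha G)\big)$ satisfies constraint $1$. The computation (3.8), with $\alpha^{-2}$ in place of $d$, gives $f^\star\le\Delta/9-2\varepsilon$.

Conditionally on an informative outcome, $H_\xi(z)$ has mean zero. By Jensen's inequality, the penalized minimizer therefore has $z=0$. If its first coordinate satisfies $y<D/3$, then $V\ge2\delta$. Otherwise $f\ge\Delta/9\ge f^\star+2\varepsilon$. □

With more computation, a constant factor is achievable from a dimension-free number of samples.

**Theorem 3.11** (Constant factor by discarding)**.** Let Assumptions 1 and 2 hold with $\sigma=0$ and $\mathbb P(\xi\in\mathcal B)\le\delta/64$, and suppose that $f$ can be evaluated. With $N=\lceil C(\kappa+\ell)/\delta\rceil$ samples and $2^{O(\kappa+\ell)}$ modified runs of the batch variant, one can find an $(\varepsilon,\delta)$-point with probability at least $1-\beta$.

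*Proof.* Let $q:=\lfloor\delta N/32\rfloor$. For each string in $\{0,1\}^{m+q}$, run the batch variant with the following change. Before a penalty step with index $i$, read the next bit.

- If the bit is $0$, take the step.
- If the bit is $1$, delete $i$ permanently and repeat the search for a maximizing index.
- Once the string is exhausted, take no further penalty steps.

Among the outputs that violate at most $q$ of the $N$ constraints, return one with the least objective value.

For a fixed string, let $U$ be the set of indices for which a bit was read. As in Theorem 3.5, restricting the batch to a superset of $U$ does not change the run. Apply Lemma 2.2 with $m+q$ in place of $m$, and take a union bound over the strings. The probability that some eligible output has $V>\delta$ is at most

$$8^m16^qe^{-\delta N/8}\le8^me^{-\delta N/32}.$$

Let $Z$ be the number of samples in $\mathcal B$. Markov's inequality for $2^Z$ gives
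$$\mathbb P(Z>q)\le2^{-\delta N/32}e^{\delta N/64}\le e^{-\delta N/200}.$$
For large $C$, these two probabilities sum to at most $\beta$.

Suppose that $Z\le q$. The batch variant on the samples outside $\mathcal B$ is deterministic. By Lemmas 3.1 and 3.3, it takes at most $m$ penalty steps, and its output satisfies those samples and has objective value at most $f^\star+\varepsilon$. A string that answers $1$ exactly at the exceptional indices reproduces this run within $m+q$ bits. Its output is eligible, which proves the claim. □

# 4 Summary and Outlook

Slater's condition does not control the distance to an almost surely constrained set. It does limit how often a penalty method has to correct its iterate. This limit bounds both the variance of the method and the number of constraints on which its output depends, and it leads to the minimax sample sizes of Theorem 3.7.

Three questions remain open. We do not know whether a single pass with $O(n)$ memory can attain $\kappa+\ell$ in place of $\kappa\ell$. For a noisy objective, we have matching bounds only in the regime of Theorem 3.7(a). Finally, our parameters depend on $s$ and $\Delta$, and it would be useful to adapt to them at no extra sample cost.
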